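\documentclass{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}

\newcommand{\PR}{\mathcal R}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\True}{\mathtt{True}}
\newcommand{\False}{\mathtt{False}}
\newcommand{\gap}{\mathrm{gap}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{The Limits of Soft Inference in Hierarchical Rule Induction:\\ A Dichotomy for Fuzzy Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the soft inference of the hierarchical rule induction model HRI can be improved by changing its fuzzy \textsc{and} and \textsc{or}.
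We keep its sum-pooling and softmax unification, with $\True$ and $\False$ among the candidate predicates, and allow several predicates per proto-rule in a layer.
We prove a dichotomy for all pairs of a continuous t-norm and t-conorm that are locally Lipschitz inside the unit square.
Either every program over HRI's proto-rules can be computed at a positive temperature with a margin independent of the instance, or only non-recursive targets can, whatever the proto-rules.
The three pairs tested for HRI are of the second kind. The untested pair of product and probabilistic sum is of the first.
For an explicit five-rule task on $n$ constants, the best temperature that a fixed architecture can afford is $\Theta(1/n^2)$ with product and max, and $\Theta(1/\log n)$ with min and max. With product and probabilistic sum, a constant suffices.
\end{abstract}

\section{Introduction}\label{sec:intro}

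Neuro-symbolic approaches to inductive logic programming (ILP) replace the choice of a rule by trainable weights, and Boolean connectives by fuzzy operators \citep{evans,campero}.
Their parameters do not depend on the number of objects, so a model trained on small instances can be run on large ones.
However, softmax weights are never exactly $0$ or $1$. Each deduction thus makes a small error, and large instances call for long deductions.

In this paper, we examine this effect in the model HRI of \citet{hri}.
Its authors observe that products of fuzzy values underestimate the truth of an atom.
To reduce this effect, they pool with a sum, normalize unification scores with a softmax of temperature $\tau$, and use $\min$ for \textsc{and} and $\max$ for \textsc{or}.
Their ablation changes one operator at a time: $\min$ to product, or $\max$ to the probabilistic sum $x+y-xy$, which they call \emph{prodminus}.
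We ask how much is gained by using $\min$, and whether other operators, richer proto-rules or more layers could gain more.

Table~\ref{tab:main} gives the answer for a branching version of their \emph{Length} task.
With $\max$ as \textsc{or}, moving from product to $\min$ raises the tolerable error in the scores from $2^{-\Theta(n^2)}$ to $\Theta(n^{-2})$. No fixed set of proto-rules improves these orders.
The limit disappears when both operators are changed together and some logically redundant rules are added.

\begin{table}[h]
\centering
\begin{tabular}{lllc}
\toprule
\textsc{and} & \textsc{or} & Role in \citet{hri} & Temperature \\
\midrule
product & max & ablation & $\Theta(1/n^2)$ \\
min & max & default & $\Theta(1/\log n)$ \\
min & prodminus & ablation & $\Theta(1/\log n)$ \\
product & prodminus & not tested & $\Omega(1)$ \\
\bottomrule
\end{tabular}
\caption{Best temperature at which an architecture independent of $n$ solves \emph{Branching Length} on all instances with at most $n$ constants (Corollary~\ref{cor:table}).}
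\label{tab:main}
\end{table}

This contrast is a case of a general dichotomy.
If the operators can amplify a small difference between two truth values, then they can restore signals indefinitely.
If they cannot, then there is a metric on truth values that none of them expands, and the softmax contracts this metric at every deduction.

All our results concern soft evaluation with sum-pooling, where $\True$ and $\False$ are candidates for every body atom.
Operators are assumed continuous, and locally Lipschitz inside the unit square.
Our constructions use one recursive layer with several predicates per proto-rule, a variant that \citet{hri} mention but do not use.

\paragraph{Contributions}
We provide:
(1) a classification of operator pairs, with a certificate for each of its two cases (see Section~\ref{sec:class}),
(2) the resulting dichotomy for soft inference (see Section~\ref{sec:dich}),
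(3) a task on which every equivalent Datalog program needs $\Omega(n^2)$ iterations, and the bounds of Table~\ref{tab:main} for this task (see Section~\ref{sec:temp}).

\section{Related Work}\label{sec:related}

\paragraph{Differentiable ILP methods}
$\partial$ILP \citep{evans}, LRI \citep{campero} and HRI all relax forward chaining.
The expressivity theorem of HRI describes its symbolic hypothesis space, which corresponds to zero temperature.
\citet{mejri} shows that a particular sigmoidal operator simulates any propositional Horn program during a finite window of iterations.
We treat first-order models, where one set of parameters serves all instances, and we also prove lower bounds.

\paragraph{Fuzzy operators}
\citet{krieken} compare fuzzy operators through the gradients that they provide for learning.
Our criterion concerns what can be computed.
We refer to \citet{klement} for background on t-norms.

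\paragraph{Reliable computation}
Restoring a signal by redundancy goes back to \citet{neumann} and \citet{moore}. The polynomial $1-(1-x^2)^2$ that we use is the amplifier of \citet{valiant}.
\citet{omlin} encode automata stably in recurrent networks.
On the negative side, probabilistic automata with strictly positive transitions and an isolated cut-point recognize only definite languages \citep{rabin}, and \citet{maass} prove an analogue for noisy networks.
The negative half of our dichotomy is in this spirit.
What we add is that every pair of operators falls on one side or the other.
The metric in our proof is defined by an extremal problem, in the manner of the Kobayashi--Royden metric \citep{royden}.

\paragraph{Depth lower bounds}
We use the existential pebble game of \citet{kolaitis}.
\citet{bv} give pairs of instances on which the two-pebble game lasts $\Omega(n^2)$ rounds, and we borrow their idea of coprime cycles.
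Our instances keep the exponent $2$ against every constant number of pebbles.
Bounds that resist extra variables are also known for counting logics \citep{bn,rezende}.
Those apply to a stronger logic, but their exponents decrease as variables are added, so the results are incomparable.

\section{Background}\label{sec:background}

We recall the rules of HRI and then its inference procedure, in a form that covers arbitrary proto-rules.

\paragraph{Notations}
An \emph{instance} is a finite non-empty set of constants with Boolean unary and binary input predicates.
The input vocabulary is finite, contains $\True$ and $\False$, and may contain $\mathtt{Equal}$.
Instances are denoted $\A,\B$, and tuples $\bar x,\bar z$.

\subsection{Proto-Rules and Programs}

A \emph{proto-rule} has the form
\begin{equation}\label{eq:proto}
\mathrm H(\bar X)\leftarrow \bigvee_{j}\ \exists \bar Z_j\ \bigwedge_{i=1}^{b_j}\mathrm B_{j,i}(\bar Y_{j,i}),
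\end{equation}
where the variables $\bar X$ are distinct and $\bar Y_{j,i}$ consists of variables from $\bar X,\bar Z_j$.
We call the predicate variables $\mathrm B_{j,i}$ \emph{slots}.
A predicate of lower arity may fill a slot, and then ignores the last arguments.
Throughout, $K\ge2$ bounds the number of variables in a disjunct, head variables included, and $b$ bounds its number of atoms.
The set $\PR_*$ of \citet{hri}, for which $K=3$ and $b=2$, is
\[
\begin{array}{llcl}
\mathfrak A_*: & \mathrm H(X) &\leftarrow& (\mathrm B_1(X,Y)\land \mathrm B_2(Y,X))\lor \mathrm B_3(X,Z)\\
\mathfrak B_*: & \mathrm H(X,Y) &\leftarrow& (\mathrm B_1(X,Z)\land \mathrm B_2(Z,Y))\lor \mathrm B_3(X,Y)\\
\mathfrak C_*: & \mathrm H(X,Y) &\leftarrow& (\mathrm B_1(X,Y)\land \mathrm B_2(Y,X))\lor \mathrm B_3(X,Y)\\
\mathfrak I: & \mathrm H(X,Y) &\leftarrow& \mathrm B_1(Y,X).
\end{array}
\]
An \emph{$\PR_*$-program} defines finitely many auxiliary predicates, each by one instance of these proto-rules, with arbitrary recursion.
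One of these predicates is its target.

\subsection{Soft Inference}

\paragraph{Models}
An \emph{architecture} attaches a proto-rule to each of finitely many auxiliary predicates, and a set of candidate predicates to each slot.
As in HRI, $\True$ and $\False$ are candidates for all these slots.
The target is a further predicate, whose rule copies a single slot with auxiliary predicates as candidates.
This definition covers any number of layers and the three recursion modes of HRI.
We write $N$ for the total number of predicates.

A \emph{model} also gives each slot $\mathrm B$ a probability vector of \emph{scores} $\alpha_{P\mathrm B}$ on its candidates.
In a model \emph{at temperature $\tau>0$}, the scores come from embeddings, with $\alpha_{P\mathrm B}\propto\exp(\cos(\theta_P,\theta_{\mathrm B})/\tau)$.
Since cosines lie in $[-1,1]$,
\begin{equation}\label{eq:leak}
\alpha_{P\mathrm B}\ \ge\ e^{-2/\tau}/N .
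\end{equation}

\paragraph{Operators}
A t-norm (resp.\ t-conorm) is an associative, commutative, non-decreasing operation on $[0,1]$ with neutral element $1$ (resp.\ $0$).
An \emph{operator pair} $(T,S)$ consists of a t-norm $T$ and a t-conorm $S$, both continuous on $[0,1]^2$ and locally Lipschitz on $(0,1)^2$.
All non-input valuations start at $0$.
A predicate $H$ with proto-rule \eqref{eq:proto} is updated by
\begin{equation}\label{eq:update}
\begin{aligned}
u_j(\bar x)&=\sum_{P_1,\dots,P_{b_j}}\ \prod_i\alpha_{P_i\mathrm B_{j,i}}\cdot\max_{\bar z}\,T\big(v_{P_1}(\bar y_{j,1}),\dots,v_{P_{b_j}}(\bar y_{j,b_j})\big),\\
v_H(\bar x)&\leftarrow\max\big(v_H(\bar x),\,S(u_1(\bar x),u_2(\bar x),\dots)\big).
\end{aligned}
\end{equation}
For $\PR_*$ and $(T,S)=(\min,\max)$, this is the inference of HRI.

A \emph{round} updates a non-empty set of predicates simultaneously.
An \emph{inference step} is a fixed sequence of rounds that updates each non-input predicate once, and $n_I$ is the number of steps.
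We allow $n_I=\infty$.
By monotonicity and continuity, the limit exists and is the least fixed point of the equations $v_H=S(u_1,u_2,\dots)$.

\paragraph{Success}
Fix a class of instances and one value of $n_I$ for the whole class.
A model has \emph{margin} $\gamma$ if the target valuation of every positive example exceeds that of every negative example, in any instance of the class, by at least $\gamma$.
Its \emph{error} is the supremum of the distances between target valuations and true values.
It \emph{solves} the task if its error is at most $0.01$, which mirrors the threshold $10^{-4}$ on the mean square error in \citet{hri}.

\section{Restoring and Fading Operators}\label{sec:operators}

\subsection{Proposed Classification}\label{sec:class}

We consider all the ways in which a model can transform one truth value.
The \emph{terms} of $(T,S)$ form the smallest set of maps $[0,1]\to[0,1]$ that contains the identity and the constants $0,1$, and is closed under
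\[
(f,g)\mapsto T(f,g),\qquad (f,g)\mapsto S(f,g),\qquad (f,g)\mapsto \mu f+(1-\mu)g\quad(0\le\mu\le1).
\]
Terms are continuous, non-decreasing, and closed under composition.

\begin{definition}
An operator pair is \emph{restoring} if some term $f$ has a fixed point $x_*\in(0,1)$ at which it is differentiable with $f'(x_*)>1$. Otherwise it is \emph{fading}.
\end{definition}

\begin{definition}
A \emph{gauge} for $(T,S)$ is a concave function $\sigma:(0,1)\to(0,\infty)$ with $\sigma(1/2)=1$ such that, for $F\in\{T,S\}$ and almost all $(x,y)$ with $0<F(x,y)<1$,
\begin{equation}\label{eq:gauge}
\partial_1F(x,y)\,\sigma(x)+\partial_2F(x,y)\,\sigma(y)\le\sigma(F(x,y)).
\end{equation}
\end{definition}

\begin{proposition}\label{prop:class}
For an operator pair, the following are equivalent:
$(i)$ it is fading;
$(ii)$ it has a gauge;
$(iii)$ there are no term $f$ and points $x,y$ with $f(x)<x<y<f(y)$.
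\end{proposition}

\paragraph{Fading Pairs}
Both $\min$ and $\max$ satisfy \eqref{eq:gauge} for every $\sigma$, so $(\min,\max)$ has the gauge $1$.
The pair (product, $\max$) has the gauge $2(1-x)$, because $y(1-x)+x(1-y)\le1-xy$.
Dually, ($\min$, prodminus) has the gauge $2x$.
Avoiding $\min$ and $\max$ is not always enough. The Hamacher product $xy/(x+y-xy)$ and its dual both satisfy \eqref{eq:gauge} with equality for $\sigma(x)=4x(1-x)$.

\paragraph{Restoring Pairs}
Suppose that $T$ and $S$ are Lipschitz, that $T(x,x)=o(x)$ as $x\to0$, and that $1-S(x,x)=o(1-x)$ as $x\to1$.
Then the term $S(T(x,x),T(x,x))$ is below $x$ near $0$ and above $x$ near $1$, so the pair is restoring.
This applies to (product, prodminus) and to the {\L}ukasiewicz pair.

\subsection{Dichotomy for Soft Inference}\label{sec:dich}

\begin{theorem}\label{thm:dich}
Let $(T,S)$ be an operator pair.
\begin{enumerate}
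\item[$(i)$] If it is restoring, there are $\gamma>0$ and $C$, depending only on the pair, with the following property.
For every $\PR_*$-program with $m$ rules, there is an architecture over $\PR_*$, with one fully recursive layer of at most $Cm$ predicates, that has margin $\gamma$ for the program's target on the class of all instances.
This holds for $n_I=\infty$, at every sufficiently small temperature, with suitable embeddings.
\item[$(ii)$] If it is fading, consider any model at a positive temperature, over any proto-rules and with any $n_I\le\infty$.
If it has a positive margin for a target on a class of instances, then on this class the target is defined by an existential-positive formula with equality, that is, by a non-recursive program.
\end{enumerate}
\end{theorem}

For example, no model at a positive temperature with a fading pair has a positive margin for \emph{Even} on all initial segments of the integers.
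Indeed, if an existential-positive formula over $Zero$ and $Succ$ holds at a large integer $x$, then it holds at $x+1$ in a longer segment, by shifting the witnesses connected to $x$.
Proposition~\ref{prop:class} is proved in Appendix~\ref{app:op}, part $(ii)$ in Appendix~\ref{app:lower}, and part $(i)$ in Appendix~\ref{app:upper}.

\section{Optimal Temperatures}\label{sec:temp}

Theorem~\ref{thm:dich} does not say at which instance size a fading pair fails.
This depends on the length of deductions, which a model may shorten by choosing a better program.
For instance, repeated squaring computes a transitive closure in $O(\log n)$ steps.
We therefore need a task that no choice of rules can accelerate.

\paragraph{Branching Length}
The input predicates are $Left$, $Right$, $Succ$ and $End$. The target $Len$ is defined by the $\PR_*$-program
\begin{equation}\label{eq:task}
\begin{aligned}
U(X,Y)&\leftarrow Len(X,Z)\land Succ(Z,Y), & W'(X,Y)&\leftarrow W(Y,X),\\
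V(X,Y)&\leftarrow Left(X,Z)\land U(Z,Y), & Len(X,Y)&\leftarrow \big(V(X,Y)\land W'(Y,X)\big)\lor End(X,Y),\\
W(X,Y)&\leftarrow Right(X,Z)\land U(Z,Y),
\end{aligned}
\end{equation}
where omitted third atoms are $\False$.
To prove $Len(X,Y)$, one moves $X$ to a left child and to a right child while counting $Y$ down, until every branch reaches $End$.
When $Left$ and $Right$ are both the tail relation of a list, this is the usual recursion for its length.

\begin{theorem}\label{thm:lower}
For every $K$ there is $c_K>0$ such that, for all large $n$, \emph{Branching Length} has a positive and a negative example, in instances with at most $n$ constants and $O(n)$ facts, with the following property.
Take any model with at most $K$ variables and $b$ atoms per disjunct, and any $n_I\le\infty$.
Let $\gap$ be the valuation of the positive example minus that of the negative one.
\begin{enumerate}
\item[$(i)$] If inference uses at most $c_Kn^2$ rounds, then $\gap\le0$.
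\end{enumerate}
Suppose now that every slot of an auxiliary predicate gives $\True$ and $\False$ a score of at least $\varepsilon>0$ each.
\begin{enumerate}
\item[$(ii)$] For every fading pair, $\gap\le2\ln(\varepsilon^{-b})\exp(-c_K\varepsilon^bn^2)$.
\item[$(iii)$] For $(\min,\max)$, $\gap\le\exp(-c_K\varepsilon n^2)$.
\item[$(iv)$] For {\upshape(product, $\max$)}, $\gap\le2^{-c_Kn^2}/\varepsilon$.
\end{enumerate}
\end{theorem}

Part $(i)$ applies to scores in $\{0,1\}$.
Hence every Datalog program equivalent to \eqref{eq:task}, of any arity but without negation or inequality, needs $\Omega(n^2)$ iterations.
This matches the trivial upper bound for binary predicates.

For the converse bounds, we call a model \emph{$\varepsilon$-accurate} for a program if it has the same proto-rules and every slot, including the target's, gives a score of at least $1-\varepsilon$ to the predicate that the program uses there.

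\begin{theorem}\label{thm:upper}
Let $\Pi$ be an $\PR_*$-program with $m$ rules, and consider instances with at most $n$ constants.
\begin{enumerate}
\item[$(i)$] With $n_I=Nn^2$, every $\varepsilon$-accurate model for $\Pi$ has error at most $3\varepsilon N^2n^2$ under $(\min,\max)$, and at most $3\varepsilon\,2^{N^2n^2}$ under {\upshape(product, $\max$)}.
The first bound also holds under {\upshape($\min$, prodminus)} if all third atoms of $\Pi$ use input predicates.
\item[$(ii)$] There is an equivalent $\PR_*$-program $\Pi'$ with at most $4m+1$ rules, independent of $n$, such that under {\upshape(product, prodminus)} every $\varepsilon$-accurate model for $\Pi'$ with $\varepsilon\le1/1400$ has error at most $14\varepsilon$, for all $n_I\ge Nn^2$.
\end{enumerate}
\end{theorem}

The model in $(ii)$ remains interpretable, since taking the best score in each slot returns $\Pi'$.
The proofs of these two theorems are in Appendices~\ref{app:lower} and~\ref{app:upper}.

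\begin{corollary}\label{cor:table}
For each row of Table~\ref{tab:main}, one architecture over $\PR_*$ solves \emph{Branching Length} on all instances with at most $n$ constants, at a temperature of the stated order and with suitable embeddings and $n_I$.
In the first three rows, no architecture independent of $n$ achieves a larger order, whatever its proto-rules.
The limit $\tau=O(1/\log n)$ holds for every fading pair.
\end{corollary}

\begin{proof}
Give the predicates orthonormal embeddings, and each slot the embedding of its intended predicate.
The model is then $Ne^{-1/\tau}$-accurate.
By Theorem~\ref{thm:upper}, it suffices to take $1/\tau=\ln(300N)+N^2n^2\ln2$ in the first row, $1/\tau=\ln(300N^3n^2)$ in the next two, and $1/\tau=\ln(1400N)$ in the last.

Conversely, solving the task requires $\gap\ge0.98$, and by \eqref{eq:leak} Theorem~\ref{thm:lower} applies with $\varepsilon=e^{-2/\tau}/N$.
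For large $n$, part $(ii)$ forces $\varepsilon^b<1/n$, so $1/\tau=\Omega(\log n)$.
Part $(iv)$ forces $\varepsilon\le2^{1-c_Kn^2}$, so $1/\tau=\Omega(n^2)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We showed that the operator pair alone decides whether soft rule inference can compute recursive targets with a uniform margin.
Among fading pairs, the default choice of HRI attains the best possible order of temperature in the worst case.
Going further requires a restoring pair, such as product with prodminus, for which about four times as many rules suffice.
Whether gradient descent finds such redundant rules by itself is left open. Other limitations are listed in Appendix~\ref{app:limits}.

\begin{thebibliography}{99}
\small
\bibitem[Berkholz and Nordstr\"om(2016)]{bn} C.~Berkholz and J.~Nordstr\"om. Near-optimal lower bounds on quantifier depth and Weisfeiler--Leman refinement steps. arXiv:1608.08704, 2016.
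\bibitem[Berkholz and Verbitsky(2013)]{bv} C.~Berkholz and O.~Verbitsky. On the speed of constraint propagation and the time complexity of arc consistency testing. arXiv:1303.7077, 2013.
\bibitem[Campero et~al.(2018)]{campero} A.~Campero, A.~Pareja, T.~Klinger, J.~Tenenbaum, and S.~Riedel. Logical rule induction and theory learning using neural theorem proving. arXiv:1809.02193, 2018.
\bibitem[de~Rezende et~al.(2024)]{rezende} S.~F. de~Rezende, N.~Fleming, D.~A. Janett, J.~Nordstr\"om, and S.~Pang. Truly supercritical trade-offs for resolution, cutting planes, monotone circuits, and Weisfeiler--Leman. arXiv:2411.14267, 2024.
\bibitem[Evans and Grefenstette(2018)]{evans} R.~Evans and E.~Grefenstette. Learning explanatory rules from noisy data. \emph{Journal of Artificial Intelligence Research}, 61, 2018.
\bibitem[Glanois et~al.(2021)]{hri} C.~Glanois, X.~Feng, Z.~Jiang, P.~Weng, M.~Zimmer, D.~Li, and W.~Liu. Neuro-symbolic hierarchical rule induction. arXiv:2112.13418, 2021.
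\bibitem[Klement et~al.(2000)]{klement} E.~P. Klement, R.~Mesiar, and E.~Pap. \emph{Triangular Norms}. Kluwer, 2000.
\bibitem[Kolaitis and Vardi(1995)]{kolaitis} P.~G. Kolaitis and M.~Y. Vardi. On the expressive power of Datalog: tools and a case study. \emph{Journal of Computer and System Sciences}, 51, 1995.
\bibitem[Maass and Sontag(1999)]{maass} W.~Maass and E.~D. Sontag. Analog neural nets with Gaussian or other common noise distributions cannot recognize arbitrary regular languages. \emph{Neural Computation}, 11, 1999.
\bibitem[Mejri(2026)]{mejri} A.~Mejri. Differentiable Horn programs: a constructive expressivity theorem for latent rule operators. arXiv:2609.06235, 2026.
\bibitem[Moore and Shannon(1956)]{moore} E.~F. Moore and C.~E. Shannon. Reliable circuits using less reliable relays. \emph{Journal of the Franklin Institute}, 262, 1956.
\bibitem[Omlin and Giles(1996)]{omlin} C.~W. Omlin and C.~L. Giles. Constructing deterministic finite-state automata in recurrent neural networks. \emph{Journal of the ACM}, 43, 1996.
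\bibitem[Rabin(1963)]{rabin} M.~O. Rabin. Probabilistic automata. \emph{Information and Control}, 6, 1963.
\bibitem[Royden(1971)]{royden} H.~L. Royden. Remarks on the Kobayashi metric. In \emph{Several Complex Variables II}, Lecture Notes in Mathematics 185, 1971.
\bibitem[Valiant(1984)]{valiant} L.~G. Valiant. Short monotone formulae for the majority function. \emph{Journal of Algorithms}, 5, 1984.
\bibitem[van Krieken et~al.(2022)]{krieken} E.~van Krieken, E.~Acar, and F.~van Harmelen. Analyzing differentiable fuzzy logic operators. \emph{Artificial Intelligence}, 302, 2022.
\bibitem[von Neumann(1956)]{neumann} J.~von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In \emph{Automata Studies}. Princeton University Press, 1956.
\end{thebibliography}

\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

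\subsection{Operator Analysis}\label{app:op}

\paragraph{The Metric of a Gauge}
A positive concave function $\sigma$ on $(0,1)$ with $\sigma(1/2)=1$ satisfies
\begin{equation}\label{eq:sigma}
2\min(x,1-x)\le\sigma(x)\le2 .
\end{equation}
Given a gauge, let $\varphi(x)=\int_{1/2}^x dy/\sigma(y)$. This is a continuous increasing map from $[0,1]$ to $[-\infty,\infty]$.
For $0\le s<\infty$, write $x\le_s y$ if $\varphi(x)\le\varphi(y)+s$.
For $0<\delta<1$, let $\lambda_\delta(x)=(1-\delta)x+\delta/2$.
Concavity and \eqref{eq:sigma} give, for $0<x<1$,
\begin{equation}\label{eq:concave}
\sigma(\lambda_\delta(x))\ge(1-\delta)\sigma(x)+\delta\ge(1-\delta/2)\,\sigma(x).
\end{equation}

\begin{lemma}\label{lem:metric}
Suppose that $(T,S)$ has a gauge.
\begin{enumerate}
\item[$(a)$] If $F$ is $T$, $S$, $\max$ or a convex combination, then $x\le_s x'$ and $y\le_s y'$ imply $F(x,y)\le_sF(x',y')$.
\item[$(b)$] If $x\le_sy$, then $\lambda_\delta(x)\le_{(1-\delta/2)s}\lambda_\delta(y)$ and $x-y\le2s$.
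\item[$(c)$] For all $x,y\in[0,1]$, we have $\lambda_\delta(x)\le_{\ln(1/\delta)}\lambda_\delta(y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
$(a)$ The case of $\max$ is clear. Convex combinations satisfy \eqref{eq:gauge} by concavity, so we treat them together with $T$ and $S$.
At an interior point of differentiability with $F\in\{0,1\}$, the gradient of $F$ vanishes.
With \eqref{eq:concave}, this shows that $G=\lambda_\delta\circ F$ satisfies \eqref{eq:gauge} almost everywhere.
Hence $\varphi\circ G\circ(\varphi^{-1}\times\varphi^{-1})$ is locally Lipschitz on the open convex set $\varphi((0,1))^2$, and its partial derivatives are non-negative with sum at most $1$ almost everywhere.
It is therefore $1$-Lipschitz for the maximum norm.
As it is also non-decreasing, $G$ preserves $\le_s$ on arguments in $(0,1)$.
The relation $\le_s$ is closed in $[0,1]^2$ and is preserved by clamping both sides to $[\eta,1-\eta]$.
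Letting $\delta,\eta\to0$ proves the claim for $F$.

$(b)$ Only the case $x>y$ needs a proof. Then $\int_y^x dz/\sigma(z)\le s$, and $x-y\le2s$ follows from \eqref{eq:sigma}.
By \eqref{eq:concave},
\[
\varphi(\lambda_\delta(x))-\varphi(\lambda_\delta(y))=\int_y^x\frac{(1-\delta)\,dz}{\sigma(\lambda_\delta(z))}\le\frac{1-\delta}{1-\delta/2}\,s\le(1-\delta/2)\,s .
\]

$(c)$ By \eqref{eq:sigma}, $\varphi(1-\delta/2)-\varphi(\delta/2)\le2\int_{\delta/2}^{1/2}dz/(2z)=\ln(1/\delta)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:class}]
$(i)\Rightarrow(ii)$. For $x\in(0,1)$, define
\[
\sigma(x)=\sup\{\,g'(1/2): g\text{ is a term, differentiable at }1/2,\ g(1/2)=x\,\}.
\]
Constant terms show that $\sigma\ge0$.
If $g$ is as in the definition, then $g/2+(1-x)/2$ is a term that fixes $1/2$.
Its derivative there is at most $1$ because the pair is fading, so $\sigma\le2$.
Fading also gives $\sigma(1/2)\le1$, and the identity gives equality.
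Since terms are closed under convex combinations, $\sigma$ is concave, and hence positive.

Let $F\in\{T,S\}$ be differentiable at $(x,y)$, which holds almost everywhere by Rademacher's theorem, and let $0<F(x,y)<1$.
If $g_1$ and $g_2$ compete in the definitions of $\sigma(x)$ and $\sigma(y)$, then $F(g_1,g_2)$ competes in that of $\sigma(F(x,y))$.
Its derivative at $1/2$ is $\partial_1F\cdot g_1'(1/2)+\partial_2F\cdot g_2'(1/2)$.
Both partial derivatives are non-negative, so taking suprema gives \eqref{eq:gauge}.

$(ii)\Rightarrow(iii)$. Suppose $f(x)<x<y<f(y)$. Then $x,y\in(0,1)$, so $s=\varphi(y)-\varphi(x)$ is finite and $y\le_sx$.
By Lemma~\ref{lem:metric}$(a)$, every term preserves $\le_s$.
But $\varphi(f(y))>\varphi(x)+s>\varphi(f(x))+s$, a contradiction.

$(iii)\Rightarrow(i)$. If $f(x_*)=x_*$ and $f'(x_*)>1$, then points $x<x_*<y$ close to $x_*$ violate $(iii)$.
\end{proof}

\subsection{Lower Bounds}\label{app:lower}

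\paragraph{Simulations}
We use the following form of the existential pebble game.

\begin{definition}
A \emph{simulation of length $t$} from $\A$ to $\B$ is a sequence $\mathcal H_0\supseteq\dots\supseteq\mathcal H_t$ of sets of partial maps from $\A$ to $\B$, each defined on at most $K$ constants, such that:
\begin{itemize}
\item every map preserves the input facts on its domain, and every $\mathcal H_s$ is closed under restriction;
\item if $h\in\mathcal H_{s+1}$ and $D\supseteq\operatorname{dom}h$ has at most $K$ elements, then some extension of $h$ to $D$ lies in $\mathcal H_s$.
\end{itemize}
We write $(\A,\bar x)\preceq_t(\B,\bar x')$ if, for some such simulation, a map in $\mathcal H_t$ sends $\bar x$ to $\bar x'$.
\end{definition}

\begin{lemma}\label{lem:contract}
Suppose $(\A,\bar x)\preceq_t(\B,\bar x')$, and let $\gap$ be the target valuation at $\bar x$ minus that at $\bar x'$.
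If inference uses at most $t$ rounds, then $\gap\le0$.
Under the assumption on scores in Theorem~\ref{thm:lower}, with $\delta=\varepsilon^b$ and any $n_I\le\infty$,
\[
\gap\le2\ln(1/\delta)(1-\delta/2)^t\ \text{ for a fading pair,}\qquad \gap\le(1-\varepsilon)^t\ \text{ for }(\min,\max).
\]
\end{lemma}

\begin{proof}
It suffices to treat finite $n_I$.
Write $u_j=\sum_{\bar P}w_{\bar P}M_{\bar P}$, where $w_{\bar P}$ is the product of scores in \eqref{eq:update} and $M_{\bar P}$ is the maximum over $\bar z$.
All three bounds use one observation.
Let $h\in\mathcal H_{s}$ with $s\ge1$, let $\bar a$ lie in its domain, and let $\bar z$ attain $M^\A_{\bar P}(\bar a)$.
Restrict $h$ to $\bar a$ and extend it to $\bar a\bar z$ within $\mathcal H_{s-1}$.
The image of $\bar z$ then competes in $M^\B_{\bar P}(h\bar a)$.
So any comparison of valuations that holds along $\mathcal H_{s-1}$ and is preserved by $T$ also holds between $M^\A_{\bar P}(\bar a)$ and $M^\B_{\bar P}(h\bar a)$.

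By induction on $s$, after $s$ rounds we have $v^\A_P(\bar a)\le v^\B_P(h\bar a)$ for all $P$ and all $h\in\mathcal H_s$. This is the first bound.

For a fading pair, take a gauge and put $\Delta_s=\ln(1/\delta)(1-\delta/2)^s$.
We show by induction on the rounds that
\[
v^\A_P(\bar a)\le_{\Delta_s}v^\B_P(h\bar a)\qquad\text{for all $P$, all $s\le t$, all $h\in\mathcal H_s$ and all $\bar a$ in $\operatorname{dom}h$.}
\]
This holds initially. Consider the update of an auxiliary predicate.
The tuples $(\True,\dots,\True)$ and $(\False,\dots,\False)$ have weight at least $\delta$, and their values are $M=1$ and $M=0$.
Removing $\delta/2$ from both weights gives
\[
u_j=\sum_{\bar P}w'_{\bar P}\,\lambda_\delta(M_{\bar P}),
\]
where $w'$ is a probability vector that does not depend on the instance.
We have $\lambda_\delta(M^\A_{\bar P}(\bar a))\le_{\Delta_s}\lambda_\delta(M^\B_{\bar P}(h\bar a))$.
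For $s=0$ this is Lemma~\ref{lem:metric}$(c)$, and for $s\ge1$ it follows from the observation and Lemma~\ref{lem:metric}$(a,b)$.
The remaining operations of the update preserve $\le_{\Delta_s}$ by Lemma~\ref{lem:metric}$(a)$, and so does the update of the target.
Lemma~\ref{lem:metric}$(b)$ now gives $\gap\le2\Delta_t$.

For $(\min,\max)$, the same induction proves $v^\A_P(\bar a)\le v^\B_P(h\bar a)+(1-\varepsilon)^s$.
The case $s=0$ is trivial.
For $s\ge1$, the tuples starting with $\False$ have total weight at least $\varepsilon$ and value $0$ in both instances, and the observation bounds the difference for every other tuple by $(1-\varepsilon)^{s-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dich}$(ii)$]
By \eqref{eq:leak}, Lemma~\ref{lem:contract} applies for some $\varepsilon>0$. Choose $t$ so that its bound is less than the margin.
Up to equivalence, there are finitely many existential-positive formulas with given free variables and quantifier rank at most $r$.
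So each tuple $\bar a$ of an instance satisfies a strongest one, $\psi^r_{\bar a}$.

For instances $\A,\B$, let $\mathcal H_s$ consist of the maps $\bar a\mapsto\bar a'$ on at most $K$ constants such that $\bar a'$ satisfies $\psi^{Ks}_{\bar a}$.
This is a simulation: $\psi^{K(s+1)}_{\bar a}$ implies $\exists\bar Z\,\psi^{Ks}_{\bar a\bar z}$, and witnesses in $\B$ provide the extension.
Hence no negative example satisfies $\psi^{Kt}_{\bar x}$ for a positive example $\bar x$.
The disjunction of these finitely many formulas defines the target on the class.
\end{proof}

\paragraph{The Two Instances}
Let $d=\lceil\log_2(4K)\rceil$ and $\ell=d+1$. A \emph{colour} is a word in $\{L,R\}^d$.
Let $p=\lfloor n/(3\cdot4^d)\rfloor$, which we assume to be at least $2$, and put $q=p\ell+1$ and $t=pq-2$.
Both instances contain constants $y_j$ for $j\in\mathbb Z_q$, with the facts $Succ(y_{j+1},y_j)$.
Their other constants are called \emph{nodes}.

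The nodes of $\A$ are the triples $(i,c,u)$, where $i\in\mathbb Z_p$, $c$ is a colour, and $u$ is a word over $\{L,R\}$ of length at most $d$.
The nodes with given $(i,c)$ form a \emph{block} of colour $c$.
If $|u|<d$, the left and right children of $(i,c,u)$ are $(i,c,uL)$ and $(i,c,uR)$.
If $|u|=d$, both children are $(i+1,u,\emptyset)$.
The \emph{phase} $i\ell+|u|\in\mathbb Z_{p\ell}$ thus increases by one along every edge.
The fact $End(x,y_{-1})$ holds for each node $x$ of phase $-1$.
Fix a node $x_0$ of phase $0$.
After $p\ell q-1$ moves from $(x_0,y_0)$, every branch is at an $End$ fact. So $Len(x_0,y_0)$ is a positive example.

The nodes of $\B$ are $\top$ and the pairs $(j,e)\in\mathbb Z_q\times\{L,R\}$.
Every node is both a left and a right child of $\top$.
The nodes $(j+1,L)$ and $(j+1,R)$ are both left and right children of $(j,e)$.
In addition, $\top$ is a child of $(j,e)$ in the direction opposite to $e$.
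The fact $End(x,y_{-1})$ holds for every node $x$ except $(-1,L)$ and $(-1,R)$.
No atom $Len((j,e),y_j)$ is derivable, since it is not given by $End$, and its branch in direction $e$ requires another atom of this form.

Both instances have at most $3p\,4^d\le n$ constants and $O(n)$ facts, and $t\ge p^2$.

\paragraph{Positions}
A \emph{mark} on a block $(i,c)$ consists of an \emph{age} $a\in\{0,\dots,t\}$ with $a\equiv i\pmod p$, and a colour $w$ called its \emph{exit}.
A \emph{position} is a set $D$ of at most $K$ constants of $\A$, with marks on some of the blocks that meet $D$, such that:
\begin{enumerate}
\item[(P1)] distinct marked blocks have distinct exits;
\item[(P2)] if $(i,c)$ has the mark $(a,w)$ and the block $(i+1,w)$ meets $D$, then the latter is marked with age $a+1$.
\end{enumerate}
A position defines a map $h:D\to\B$, which fixes each $y_j$.
If $(i,c)$ has the mark $(a,w)$ and $u$ is a prefix of $w$, then
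\[
h(i,c,u)=(a\ell+|u|\bmod q,\ e),
\]
where $e$ is the letter following $u$ in $w$, or $L$ if $u=w$.
All other nodes are sent to $\top$.

\begin{lemma}\label{lem:position}
The map of a position preserves input facts.
\end{lemma}

\begin{proof}
This is clear for $Succ$ and $\mathtt{Equal}$, and for edges leaving a node sent to $\top$.
Let $(i,c,u)$ be sent to $(j,e)$, with mark $(a,w)$.
If $|u|<d$, its child in direction $e$ can only be sent to a node $(j+1,\cdot)$, and its other child only to $\top$.
If $u=w$, its child can only be sent to a node $(j+1,\cdot)$, by (P2).
So edges are preserved.
If the node has phase $-1$, then the integer $s=a\ell+|u|$ satisfies $s\equiv-1\pmod{p\ell}$ and $0\le s<p\ell q-1$.
As $p\ell$ and $q$ are coprime, $s\not\equiv-1\pmod q$. So $End$ is preserved.
\end{proof}

To \emph{restrict} a position, we erase the marks of the blocks that no longer meet it. This preserves (P1) and (P2).

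To \emph{extend} a position from $D$ to $D'$, where $|D'|\le K$, call a block \emph{new} if it meets $D'$ but not $D$.
Go through the new blocks in a fixed order.
Suppose that a new block is $(i+1,w)$, where some block $(i,c)$ meeting $D$ has the mark $(a,w)$. The latter block is unique by (P1).
Give the new block the age $a+1$.
Draw its exit uniformly among the colours that are neither the colour of a block meeting $D'$ nor an exit already in use.
There are at least $2^d-2K\ge2K$ such colours.
Leave the other new blocks unmarked.
The extension \emph{fails} if it needs the age $t+1$.
Otherwise (P1) and (P2) hold again, and the new map extends the old one.

\begin{proof}[Proof of Theorem~\ref{thm:lower}$(i)$--$(iii)$]
The \emph{initial position} is $\{x_0,y_0\}$, where the block of $x_0$ has age $0$ and a fixed exit.
Its map sends $x_0$ to some $(0,e_0)$, and we take $Len((0,e_0),y_0)$ as the negative example.
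Let $\mathcal H_s$ consist of the maps of the positions whose ages are at most $t-s$.
An extension raises the largest age by at most one, so this is a simulation of length $t\ge p^2$, and the initial map is in $\mathcal H_t$.
The three bounds follow from Lemma~\ref{lem:contract}.
\end{proof}

For the product, what matters is the size of a deduction rather than its depth. This is where the random exits are used.

\begin{proof}[Proof of Theorem~\ref{thm:lower}$(iv)$]
We may assume that $n_I$ is finite. We proceed in four steps.
\begin{enumerate}
\item \emph{Valuations in $\A$ are success probabilities.}
A \emph{goal} $(P,\bar a,k)$ stands for the valuation $v_P^\A(\bar a)$ after $k$ rounds. We expand it into a random tree.
If $P$ is an input predicate, the goal is a leaf, which succeeds if the fact holds.
If $P$ is any other predicate and has not yet been updated, the goal is a failing leaf.
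Otherwise the valuation equals some $u_j(\bar a)$ computed in some round $k'\le k$, because both \textsc{or} and the merge are maxima.
Fix such $j$ and $k'$.
Draw the predicates $P_i$ of this disjunct independently according to their scores, and let $\bar z$ be a fixed maximizer in \eqref{eq:update} for the drawn tuple.
The children are the goals $(P_i,\bar y_{j,i},k'-1)$, which are expanded independently.
The tree \emph{succeeds} if all its leaves do.
Since $T$ is the product, induction on $k$ shows that the success probability equals the valuation.

\item \emph{Transport to $\B$.}
Given a position on the arguments of a goal, extend it at random to $\bar a\bar z$, and pass its restrictions to the children.
Call a run \emph{good} if the tree succeeds and no extension fails.
If the position at $(P,\bar a,k)$ has map $h$, then the probability of a good run is at most $v^\B_P(h\bar a)$ after $k$ rounds.
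At leaves, this follows from Lemma~\ref{lem:position}.
At an inner vertex, condition on the drawn predicates and on the extension.
The subtrees are then independent, so by induction the probability is at most the product of the children's valuations in $\B$, and hence at most the maximum in \eqref{eq:update}.
Averaging gives at most $u_j^\B(h\bar a)$ in round $k'$, as required.
Starting from the positive example and the initial position, we obtain
\[
\gap\le\Pr[\text{the tree succeeds and some extension fails}].
\]

\item \emph{Failure is unlikely in a small tree.}
The tree does not depend on the exits, so we condition on it. Let $I$ be its number of inner vertices other than the root.
Create one \emph{token} for the initial block, and one for each inner vertex and each block that is new there.
There are at most $KI$ non-initial tokens, since the root introduces no variable.
Each block meeting the arguments of a vertex carries a token, namely the one created at the closest proper ancestor where it was new, or else the initial one.
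This assignment depends only on the tree.

A token created at a vertex receives the age $a+1$ only if one of the at most $K$ tokens carried by the arguments has age $a$ and has the new block's colour as its exit.
If $a\ge1$, that exit was drawn uniformly among at least $2K$ colours, after the age was determined.
By induction, every token receives a given age $a\ge1$ with probability at most $2^{1-a}$.
Taking $a=t+1$, some extension fails with probability at most $KI\,2^{-t}$.

\item \emph{Successful trees are small.}
Reveal the inner vertices below the root in breadth-first order.
Given the past, each one draws $\False$ for its first slot with probability at least $\varepsilon$, and then the tree fails.
So $\Pr[\text{success and }I\ge r]\le(1-\varepsilon)^r$, and $\mathbb E[I\cdot\mathbf 1_{\text{success}}]\le1/\varepsilon$.
\end{enumerate}
Together these give $\gap\le K2^{-t}/\varepsilon$, and we conclude with $t\ge p^2$.
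\end{proof}

\subsection{Constructions}\label{app:upper}

Changing the scores of one slot by $\varepsilon$ in total variation changes the corresponding $u_j$ by at most $\varepsilon$, whatever the valuations.
When we transform a program, we regard unary predicates as binary ones with a dummy second argument.
A unary target $P$ is then read off by one extra rule $Out(X)\leftarrow(\False\land\False)\lor P(X,Z)$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Both $\max$ and prodminus are $1$-Lipschitz in each argument.
So in an $\varepsilon$-accurate model, the value of each rule is within $3\varepsilon$ of its value with exact scores. For $\mathfrak I$ and for the target, it is within $\varepsilon$.
The Boolean run with the same schedule reaches the least model within $Nn^2$ steps, hence within $N^2n^2$ rounds.

$(i)$ Let $e_k$ be the largest difference between the soft run and the Boolean run after $k$ rounds, so that $e_0=0$.
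Under $(\min,\max)$, we have $e_{k+1}\le e_k+3\varepsilon$.
The same holds under ($\min$, prodminus) when third atoms are inputs, since $S(x,0)=x$ and $S(x,1)=1$.
Under (product, $\max$), we have $e_{k+1}\le2e_k+3\varepsilon$.
The stated bounds follow.

$(ii)$ For each auxiliary predicate $P$, give its body to a new predicate $P_1$, and add the rules
\[
\begin{aligned}
P_2(X,Y)&\leftarrow P_1(Y,X),\\
P_3(X,Y)&\leftarrow\big(P_1(X,Y)\land P_2(Y,X)\big)\lor\False,\\
P(X,Y)&\leftarrow\big(P_3(X,Y)\land\True\big)\lor P_3(X,Y).
\end{aligned}
\]
This does not change $P$ in the least model.
We claim the following bounds after every round.
\[
\begin{array}{lcccc}
\toprule
 & P_1 & P_2 & P_3 & P\\
\midrule
\text{$v$, if the atom is false in the least model} & 23\varepsilon & 24\varepsilon & 576\varepsilon^2+3\varepsilon & 10\varepsilon\\
\text{$1-v$, if the Boolean run has derived the atom} & 23\varepsilon & 24\varepsilon & 50\varepsilon & 10\varepsilon\\
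\bottomrule
\end{array}
\]
We argue by induction on the rounds.
With exact scores, an original rule at most doubles either bound, which gives $20\varepsilon+3\varepsilon$ for $P_1$.
The bounds for $P_2$ and $P_3$ follow directly.
For $P$, we obtain $2(576\varepsilon^2+3\varepsilon)+3\varepsilon$ in the first row and $(50\varepsilon)^2+3\varepsilon$ in the second.
Both are at most $10\varepsilon$ when $\varepsilon\le1/1400$.
The merge preserves all these bounds.
Finally, the rule for $Out$ and the target slot add at most $4\varepsilon$.
\end{proof}

\paragraph{General Restoring Pairs}
A restoring pair may be unable to push values towards $0$ and $1$, so we encode truth values by two other levels.

\begin{lemma}\label{lem:step}
For a restoring pair, there are $0\le a_0<a_1<1$ with $T(a_0,a_1)<T(a_1,a_1)$ and the following property.
For all $0\le r_0<r_1\le1$ and $\eta>0$, some term $g$ satisfies $|g-a_0|\le\eta$ on $[0,r_0]$ and $|g-a_1|\le\eta$ on $[r_1,1]$.
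\end{lemma}

\begin{proof}
We first find $a_1\in(0,1)$ with $T(a,a_1)<T(a_1,a_1)$ for all $a<a_1$.
By continuity, some $e<1$ has $y:=T(e,e)>0$.
If $e$ is not suitable, then $T(a,e)=y$ for some $a<e$.
By continuity again, $a=T(u,e)$ for some $u<1$, and associativity gives $T(u,y)=y$.
So the $T$-powers of $u$ stay at least $y$. They decrease to some $z\in(0,1)$ with $T(z,z)=z$.
This $z$ is suitable, because $T(a',z)\le a'<z$ for $a'<z$.

Let $f$ and $x_*$ witness that the pair is restoring.
There is $\rho>0$ with $f(x)<x$ on $[x_*-\rho,x_*)$ and $f(x)>x$ on $(x_*,x_*+\rho]$.
Let $x_-$ and $x_+$ be the nearest fixed points of $f$ below and above $x_*$, which exist by continuity.
As $f$ is non-decreasing, its iterates converge to $x_-$ on the first interval and to $x_+$ on the second.

Any increasing affine map from $[0,1]$ into itself is a term.
Fix such a map $\beta$ with $\beta(x_+)=a_1$, and put $a_0=\beta(x_-)$.
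Given $r_0<r_1$, take an increasing affine map $\beta'$ that sends $(r_0+r_1)/2$ to $x_*$ and $[0,1]$ into $[x_*-\rho,x_*+\rho]$.
As $k\to\infty$, the terms $\beta\circ f^k\circ\beta'$ converge to $a_0$ on $[0,r_0]$ and to $a_1$ on $[r_1,1]$.
The convergence is uniform by monotonicity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dich}$(i)$]
We proceed in five steps.
\begin{enumerate}
\item \emph{Gates.}
Split each rule into a bounded number of \emph{gates}, each of which defines a binary predicate.
A gate is a copy of an input predicate, the converse of a gate, the union of two gates, or a \emph{conjunction}, that is, $\mathfrak B_*$ or $\mathfrak C_*$ applied to two gates with third atom $\False$.
The existential quantifiers of $\mathfrak A_*$ become compositions with a copy of $\True$.

The \emph{raw value} of a union is the average of its two arguments.
The raw value of any other gate is the value of its rule.
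Choose $\eta>0$ so small that $a_1+2\eta<1$,
\[
T(a_0+2\eta,\,a_1+2\eta)<T(a_1-2\eta,\,a_1-2\eta),\qquad\text{and}\qquad a_0+2\eta<\tfrac12(a_0+a_1)-2\eta .
\]
Let $(r_0,r_1)$ be the two sides of the first inequality for a conjunction, those of the second for a union or a converse, and $(0,1)$ for a copy.
We let each gate output $g(\text{raw value})$, where $g$ is the term that Lemma~\ref{lem:step} gives for $r_0,r_1,\eta$.

\item \emph{Implementation.}
The pointwise value $T(P,Q)$ is computed by $\mathfrak C_*$ from $P$, the converse of $Q$, and $\False$.
The value $S(P,Q)$ is computed by $\mathfrak C_*$ from $P$, $\True$, and $Q$.
A convex combination is computed by $\mathfrak C_*$ with $\False$ in its first slot and the coefficients as the scores of its third slot.
So each gate is an acyclic network of rules from $\PR_*$, whose size depends only on $(T,S)$.
Let $\Phi$ denote the right-hand sides of all these rules with the intended scores.

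\item \emph{Perturbation.}
Put $\Phi^+=\min(1,\Phi+\kappa)$ and $\Phi^-=\max(0,\Phi-\kappa)$.
By uniform continuity, we can fix $0<\kappa<(a_1-a_0)/16$ such that using $\Phi^\pm$ in place of $\Phi$ changes the output of each gate by at most $\eta$, for all values of its arguments.
Likewise, there is $\varepsilon_0>0$ such that any scores within $\varepsilon_0$ of the intended ones give right-hand sides between $\Phi^-$ and $\Phi^+$.
The limit valuation then lies between the least fixed points of $\Phi^-$ and $\Phi^+$.

\item \emph{Margin.}
Assign $a_1+2\eta$ to the true atoms of each gate and $a_0+2\eta$ to its false atoms, and evaluate the internal predicates of the gates by $\Phi^+$.
The raw value of a false atom is at most $r_0$, so its output is at most $a_0+2\eta$.
Every output is at most $g(1)+\eta\le a_1+2\eta$.
Thus $\Phi^+$ does not increase this assignment, which therefore bounds its least fixed point from above.

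In the least fixed point of $\Phi^-$, every gate output is at least $g(0)-\eta\ge a_0-2\eta$.
By induction on Boolean derivations, every true atom has raw value at least $r_1$, and hence output at least $a_1-2\eta$.
The rule for $Out$ and the target slot each cost at most $\kappa$ on either side.
Since $8\eta<a_1-a_0$, the margin is at least $a_1-a_0-4\eta-4\kappa\ge(a_1-a_0)/4=:\gamma$.

\item \emph{Embeddings.}
Choose strictly positive scores $\alpha$ within $\varepsilon_0$ of the intended ones.
Give the predicates orthonormal embeddings in $\mathbb R^{N+1}$.
For every small enough $\tau$, each slot $\mathrm B$ has a unit vector $\theta_{\mathrm B}$ whose coordinate along each candidate $P$ is $\tau\ln\alpha_{P\mathrm B}$, the extra dimension being used to adjust the norm.
The softmax at temperature $\tau$ then returns exactly $\alpha$. \qedhere
\end{enumerate}
\end{proof}

\subsection{Scope and Limitations}\label{app:limits}

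\paragraph{Scope of the Lower Bounds}
The temperature bounds concern soft evaluation. They do not restrict the program extracted by an argmax, although Theorem~\ref{thm:lower}$(i)$ bounds its number of iterations.
They are also asymptotic. At the temperature $0.1$ of \citet{hri}, inequality \eqref{eq:leak} only guarantees scores of $e^{-20}/N$, so our bounds do not account for failures on their small benchmarks.
Theorem~\ref{thm:lower} remains valid when the architecture grows with $n$, as long as $K$ is fixed, but Corollary~\ref{cor:table} assumes a fixed $N$.

\paragraph{Other Model Variants}
We did not treat max-pooling, negation, or soft existential quantifiers.
For ($\min$, prodminus), Table~\ref{tab:main} is tight for \emph{Branching Length}, but we have not determined the worst case over all $\PR_*$-programs.

\end{document}
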